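# When is the matrix logarithm the optimal linear network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is the global minimizer of the regularized loss of a continuous-time linear neural network. If the target $R$ is a normal matrix, the constant weight $\log R$ is a critical point in the limit of small regularization. The question is whether it is the best one. It is shown that this is always so in dimension $d\le 3$, and that it can fail in every dimension $d\ge4$. Two invariant planes of $R$ turn the logarithm into a saddle point when their rotation angles add up to more than an explicit threshold, which depends on the ratio of their gains. The threshold gives the Morse index in every dimension. For targets with at most two rotation planes, and hence for all $d\le5$, it also decides global optimality; beyond it the minimizers form one circle of non-constant weights. In every dimension, a sharp condition on the angles alone is given for global optimality. Its proof also yields the exact least cost of a prescribed spectrum.

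## 1 Introduction

Taghvaei, Kim and Mehta [12] formulated the training of a deep linear network with weight decay as an optimal control problem and described its critical points. The concern here is which of these points has the lowest cost.

**Problem:** The output is $RX_0$ plus independent centered noise, where $R\in M_d(\mathbb R)$ and the input $X_0$ has a non-singular second moment $\Sigma$. The matrix $R$ is to be learned.

**Solution architecture:** The network is $\dot X_t=A_tX_t$ for $t\in[0,1]$, the continuous-time form of the linear residual network of [3]. Other depths reduce to this one by rescaling time. The transition matrix is denoted by $\phi_t$ and the Frobenius norm by $\|\cdot\|$. Up to an additive constant, the regularized loss is
$$
\mathsf J[A]=\frac\lambda2\int_0^1\|A_t\|^2\,dt+\frac12\big\|(\phi_1-R)\Sigma^{1/2}\big\|^2 .
$$
For $\det R>0$, its minimizers accumulate as $\lambda\downarrow0$ at solutions of the $[\lambda=0^+]$ problem
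$$
\mathcal E(R):=\min\Big\{\int_0^1\|A_t\|^2dt\;:\;\phi_1=R\Big\}. \tag{1}
$$

It is shown in [12] that, for $\Sigma=I$, a critical point can be constant in $t$ only if $R$ is normal. For normal $R$, a branch of constant critical points starts at each real logarithm of $R$. In a planar example, the principal branch had the lowest cost among those computed. This suggests the converse question:

> *If $R$ is normal, is the optimal network the constant one, $A_t\equiv\log R$?*

A normal target is an orthogonal sum of scalar and planar targets. So the question also asks whether independent tasks are best learned independently.

The value $\mathcal E(R)$ is the squared distance from $I$ to $R$ for the right-invariant Frobenius metric on $GL^+(d)$. The geodesics of this metric are known [1, 6], but the shortest ones are known only in special cases. To the best of my knowledge, the logarithm was known to be optimal for positive definite targets [1], for normal targets near the identity (cf. [6]), and in the plane, where the cut locus has been computed [5, 10]. The distance between two rotations is listed as an open problem in [6, Sec. 5.4]. With trainable input and output layers the rotations are free, and the least cost depends only on the singular values [2].

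The results of this paper are the following. Sec. 2 shows that minimizers inherit certain symmetries of the target, which settles the problem from [6]. In Sec. 3, the Morse index of the logarithm is computed for every normal target (Theorem 1). All global minimizers are found when there are at most two rotation planes (Theorem 2). A sharp angle condition for global optimality is proved in every dimension (Theorem 3), along with a sharp lower bound on the cost in terms of eigenvalues (Theorem 4). Complete proofs are in the Appendix.

## 2 Hamilton's equations and the minimizers

For $C\in M_d(\mathbb R)$, write $C=S+\Omega$ with $S$ symmetric and $\Omega$ skew-symmetric. The following facts are taken from [1, 6]; the formulae are also those of [12, Proposition 2]. Problem (1) has a minimizer. Its critical points are the geodesics
$$
\phi_t=e^{2t\Omega}e^{tC^\top},\qquad A_t=e^{2t\Omega}Ce^{-2t\Omega},\qquad\text{where}\quad F(C):=e^{2\Omega}e^{C^\top}=R. \tag{2}
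$$
The cost of such a point is $\|C\|^2$, and $A_t$ is constant exactly when $C$ is normal. For $\lambda>0$ the critical points have the same form, with $C$ solving the characteristic equation $\lambda C=F^\top(R-F)\Sigma$.

**Assumption:** Unless stated otherwise, $R$ has no eigenvalue in $(-\infty,0]$. The symbol $\log$ denotes the principal logarithm.

**Definition 1.** A solution $C$ of $F(C)=R$ is *slow* if $\|\Omega\|_{\rm op}<\pi$.

The eigenvalues of $C$ have imaginary parts at most $\|\Omega\|_{\rm op}$ in absolute value. A slow solution therefore satisfies
$$
C^\top=\log\big(e^{-2\Omega}R\big), \tag{3}
$$
and a normal slow solution equals $\log R$.

**Proposition 1.** Every minimizer of (1) is slow.

Let $K=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

**Proposition 2.** Let $C$ be a slow solution.

(i) If $R$ is a positive multiple of an orthogonal matrix, then $C$ is normal.

(ii) If $Rv=R^\top v=e^av$ with $a\in\mathbb R$ and $v\in\mathbb R^d$, then $Cv=C^\top v=av$.

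(iii) If $R=e^{a_1I+\theta_1K}$, then $C$ commutes with $K$. If $R=e^{a_1I+\theta_1K}\oplus e^{a_2I+\theta_2K}$, then $C$ commutes with $K\oplus K$ or with $K\oplus(-K)$.

The proofs are in Appendices 5.2 and 5.3.

**Remark 1.** Proposition 1 and part (i) give
$$
\mathcal E(e^aO)=d\,a^2+\min\{\|X\|^2: X^\top=-X,\ e^X=O\},\qquad O\in SO(d). \tag{4}
$$
Both sides are continuous in $O$, so (4) also holds when $O$ has the eigenvalue $-1$. Thus the distance between two rotations is the same in $GL^+(d)$ as in $SO(d)$, which answers the question in [6]. Part (ii) gives $\mathcal E(R\oplus I)=\mathcal E(R)$ for any $R$, normal or not. Padding the target with identity channels saves nothing.

## 3 Critical points

In a suitable orthonormal basis, a normal target has the form
$$
R=e^{a_1I+\theta_1K}\oplus\dots\oplus e^{a_mI+\theta_mK}\oplus P,\qquad 0<\theta_j<\pi, \tag{5}
$$
where $P$ is diagonal and positive. The first $m$ summands are the *rotation planes*, with gains $e^{a_j}$ and angles $\theta_j$.

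**Definition 2.** For $a\neq0$, the *threshold* $\beta(a)$ is the unique solution $\beta\in(\pi,2\pi)$ of
$$
\cosh a\,\cos\beta-1=a\sinh a\;\frac{\sin\beta}{\beta}, \tag{6}
$$
and $\beta(0):=2\pi$.

It is shown in Appendix 5.1 that $\beta$ is well defined and decreases continuously from $2\pi$ to $\pi$ as $|a|$ goes from $0$ to $\infty$.

**Theorem 1.** Let $R$ be as in (5). As a critical point of (1), the constant weight $\log R$ has Morse index
$$
2\cdot\#\{\,i<j:\ \theta_i+\theta_j>\beta(a_i-a_j)\,\}.
$$
Its nullity is twice the number of pairs with equality. In particular, it is a strict local minimum if $\theta_i+\theta_j<\beta(a_i-a_j)$ for all $i<j$. It is a saddle point if the reverse strict inequality holds for some pair.

*Proof (sketch).* The linearization of $F$ at a normal matrix splits over pairs of eigenvalues. Each pair contributes a scalar factor, which vanishes on the curve (6). The details are in Appendix 5.4. ∎

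A local minimum might still be beaten by a distant critical point. The next theorem rules this out when $m\le2$, which covers every normal target in dimension $d\le5$.

**Theorem 2.** Let $R$ be as in (5), with $m\le2$.

(i) If $m\le1$, or if $m=2$ and $\theta_1+\theta_2\le\beta(a_1-a_2)$, then $A_t\equiv\log R$ is the unique minimizer of (1).

(ii) Otherwise every minimizer is non-constant. The minimizers form one circle, obtained from any one of them by conjugating with the rotations of the first plane. With $\alpha=(a_1-a_2)+i(\theta_1+\theta_2)$, the optimal cost is
$$
\mathcal E(R)=\|\log R\|^2-|\alpha|^2+G(h,x)\;<\;\|\log R\|^2 ,
$$
where $(h,x)$ is the unique critical point in $(\pi,2\pi)\times(-1,1)$ of
$$
G(h,x)=2h^2+4\,\mathrm{Re}\,\mathrm{arccosh}^2\!\Big(\cos h\,\cosh\tfrac\alpha2-ix\sin h\,\sinh\tfrac\alpha2\Big). \tag{7}
$$
Here $\mathrm{arccosh}^2$ is the principal branch, defined and analytic off $(-\infty,-1]$.

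*Proof (sketch).* Propositions 1 and 2 reduce the problem to complex $2\times2$ matrices. There the non-normal slow solutions correspond to critical points of $G$, and all of these are non-degenerate. Each can therefore be continued, without turning points, back to a bifurcation from the constant solution. The details are in Appendix 5.5. ∎

For any number of planes, there is a criterion that depends on the angles and on which gains coincide.

**Theorem 3.** Let $R$ be as in (5). The following are equivalent:

(a) $\theta_i+\theta_j\le\pi$ whenever $a_i\ne a_j$.

(b) For every $s\ge0$, the constant weight $\log R_s$ is a global minimizer for the target $R_s=R\,(R^\top R)^s$.

If the inequalities in (a) are strict, the minimizer is unique.

*Proof (sketch).* In a moving orthonormal frame the transition matrix is block triangular. The cost of mixing two blocks is then shared between them in proportion to their largest angles. Condition (a) says that there is enough to share. The details are in Appendix 5.6. ∎

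These results carry over to small positive $\lambda$. Let $\Sigma=I$, and let $C(\lambda)$ be the principal branch of [12, Theorem 2], that is, the branch of constant critical points with $C(0)=\log R$.

**Corollary 1.** Let $R$ be as in (5). The following hold for all sufficiently small $\lambda>0$.

(i) If the hypothesis of Theorem 2(i) or Theorem 3(a) holds with strict inequalities, then $A_t\equiv C(\lambda)$ is the unique global minimizer of $\mathsf J$. This covers every normal target with $d\le3$ and every orthogonal target.

(ii) If $\theta_i+\theta_j>\beta(a_i-a_j)$ for some pair, then $C(\lambda)$ is a saddle point, and every global minimizer of $\mathsf J$ is non-constant.

The proof is in Appendix 5.7.

**Remark 2.** For $\Sigma=I$, exact gradient descent started at $A=0$ keeps the weights constant in $t$. Indeed, if $A$ is a constant polynomial in the normal matrix $R$, so is the gradient $\lambda A-e^{A^\top}(R-e^A)$. In case (ii), this iteration cannot converge to a global minimizer.

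For constant weights, Schur's inequality gives $\|A\|^2\ge\sum_j|\log r_j|^2$, where the $r_j$ are the eigenvalues of $e^A$. The last theorem determines by how much non-constant weights can undercut this bound. Neither normality nor the standing assumption is needed.

**Theorem 4.** Let $A\in L^2([0,1];M_d(\mathbb R))$, and let $r_1,\dots,r_d$ be the eigenvalues of $\phi_1$, with $|\arg r_j|\le\pi$. Then
$$
\int_0^1\|A_t\|^2dt\;\ge\;\sum_{j=1}^d|\log r_j|^2-2\sum_{j=1}^d\Big(|\arg r_j|-\frac\pi2\Big)_+^2 . \tag{8}
$$
For the spectrum of any real matrix with positive determinant, some real $A$ attains equality.

The inequality is proved in Appendix 5.6, and the extremal weights are given in Example 2. The closest earlier results known to me bound a single eigenvalue in terms of $\int\|A_t\|_{\rm op}\,dt$ [4, 8].

**Example 1 (Normal).** Let $\kappa\ge1$ and
$$
R=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix}\oplus\kappa\begin{bmatrix}-1&-1\\1&-1\end{bmatrix}.
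$$
Each block on its own is learned optimally by its logarithm. Here $\theta_1+\theta_2=3\pi/2$, so (6) reads $a\sinh a=3\pi/2$ with $a=\log\kappa$. Its root is at $\kappa\approx5.63$. For $\kappa=5$, the logarithm is the unique global minimizer. For $\kappa=6$, it is a saddle point of index 2. Every optimal network then mixes the two planes in its hidden layers, although the target does not mix them.

**Example 2 (Non-normal).** A positive eigenvalue, or a pair $e^{a\pm i\theta}$ with $\theta\le\pi/2$, attains (8) with its normal logarithm. For $\pi/2<\theta<\pi$, take
$$
C=aI+\tfrac\pi2K+\begin{bmatrix}s&0\\0&-s\end{bmatrix},\qquad s^2=\tfrac{\pi^2}4-(\pi-\theta)^2 .
$$
Then $F(C)=-e^{C^\top}$ has eigenvalues $e^{a\pm i\theta}$. The cost is $\|C\|^2=2a^2+\pi^2-2(\pi-\theta)^2$, which is the right side of (8). For two negative eigenvalues $-e^{a},-e^{a'}$, take $C=\begin{bmatrix}a&0\\ \pi&a'\end{bmatrix}$, with cost $a^2+a'^2+\pi^2$. The case $a=a'=0$ is essentially Moan's example for the Magnus series [8]. Direct sums of these blocks realize every spectrum in Theorem 4.

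## 4 Conclusion

Normality of the target makes the logarithm a critical point, but from dimension four on it need not make it a minimizer. The threshold (6) gives its Morse index in every dimension. It decides global optimality when there are at most two rotation planes.

One case remains open. Suppose there are three or more rotation planes, so $d\ge6$, and every pair is below its threshold, but condition (a) of Theorem 3 fails. The logarithm is then proved here only to be a strict local minimum. I expect it to be the global minimum as well.

## References

[1] E. Andruchow, G. Larotonda, L. Recht, A. Varela. The left invariant metric in the general linear group. arXiv:1109.0520.

[2] E. Boix-Adsera. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149.

[3] M. Hardt, T. Ma. Identity matters in deep learning. ICLR, 2017.

[4] G. Lakos. Convergence estimates for the Magnus expansion. arXiv preprint, 2017.

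[5] M. T. C. Lau, A. Bravo-Doddoli. Optimal synthesis on the special linear group. arXiv:2610.16222.

[6] R. Martin, P. Neff. Minimal geodesics on GL(n) for left-invariant, right-O(n)-invariant Riemannian metrics. arXiv:1409.7849.

[7] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[8] P. C. Moan, J. Niesen. Convergence of the Magnus series. *Found. Comput. Math.* 8, 2008.

[9] O. Perron. Über eine Matrixtransformation. *Math. Z.* 32, 1930.

[10] A. V. Podobryaev, Yu. L. Sachkov. Symmetric Riemannian problem on the group of proper isometries of hyperbolic plane. *J. Dyn. Control Syst.* 24, 2018.

[11] T. Sakai. Cut loci of Berger's spheres. *Hokkaido Math. J.* 10, 1981.

[12] A. Taghvaei, J. W. Kim, P. G. Mehta. How regularization affects the critical points in linear networks. NIPS, 2017. arXiv:1709.09625.

## 5 Appendix

**Notation:** Let $c_k=2\pi k$. The even function $g(z)=z\coth(z/2)$ is analytic for $|\mathrm{Im}\,z|<2\pi$ and has the partial fraction expansion
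$$
g(z)=2+\sum_{k\ge1}\frac{4z^2}{z^2+c_k^2}=2+\sum_{k\ge1}\Big(4-\frac{2c_k}{c_k+iz}-\frac{2c_k}{c_k-iz}\Big). \tag{9}
$$
On the imaginary axis, $g(ih)=h\cot(h/2)$ decreases for $h\in[0,2\pi)$, and
$$
g(ih)-\tfrac12g(2ih)=h\cot\tfrac h2-h\cot h=\frac h{\sin h}. \tag{10}
$$

### 5.1 The threshold

For $|b|<2\pi$, define
$$
\Delta(a,b)=\frac{\sin b}b\,\mathrm{Re}\,g(a+ib)-\cos b .
$$
It is even in each variable.

**Lemma 5.1.** The function $\beta$ is well defined and continuous, and it decreases strictly in $|a|$ from $2\pi$ to $\pi$. Moreover, $\Delta(a,b)=0$ if and only if $|b|=\beta(a)$.

*Proof.* By (9), $\mathrm{Re}\,g(a+ib)$ increases strictly with $|a|$. It tends to $+\infty$, and (10) gives $\Delta(0,b)=1$. Hence $\Delta\ge1$ for $|b|\le\pi$. For fixed $b\in(\pi,2\pi)$, $\Delta$ decreases strictly in $|a|$ from $1$ to $-\infty$.

Now fix $a\ne0$. For $b\in(\pi,2\pi)$,
$$
\mathrm{Re}\,g(a+ib)=\frac{a\sinh a+b\sin b}{\cosh a-\cos b},\qquad(\cosh a-\cos b)\,\Delta=-f(b)\sin b,
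$$
where
$$
f(b)=\frac{\cosh a\cos b-1}{\sin b}-\frac{a\sinh a}b .
$$
The zeros of $f$ are the solutions of (6), and $f$ goes from $+\infty$ to $-\infty$ on this interval. At a zero,
$$
f'(b)\sin^2b=\cos b-\cosh a+\frac{\sin b}b(\cosh a\cos b-1)<0,
$$
because $|\cosh a\cos b-1|\le\cosh a-\cos b$. So the zero is unique.

Together with the first paragraph, this shows that $\beta$ is a decreasing bijection from $(0,\infty)$ onto $(\pi,2\pi)$. Continuity and the limits follow. ∎

### 5.2 Proof of Proposition 1

Suppose a minimizer has $\Omega=hN$ on an invariant plane $\Pi$, with $h\ge\pi$. Here $N$ is a quarter turn on $\Pi$ and zero on $\Pi^\perp$. The path $e^{-2\pi tN}\phi_t$ has the same endpoints as $\phi_t$. Its weights are
$$
A_t'=(\Omega-2\pi N)+e^{t(2\Omega-2\pi N)}\,S\,e^{-t(2\Omega-2\pi N)},
$$
and its cost is $\|C\|^2+8\pi(\pi-h)$. Thus $h=\pi$, and $A'$ is also a minimizer.

By (2), $\dot A_0'=[2\Omega-4\pi N,S]$. The display gives $\dot A'_0=[2\Omega-2\pi N,S]$. Therefore $[N,S]=0$, so $S$ preserves $\Pi$ and acts there as a scalar $c$. Then $R=-e^cI$ on $\Pi$, contrary to the assumption. ∎

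### 5.3 Proof of Proposition 2

**Lemma 5.2.** Let $\mathcal V=\mathcal V_0\oplus\mathcal V_1$ be an orthogonal sum of Euclidean spaces. Let $\mathcal W$ be skew-symmetric, preserve both summands, and satisfy $\|\mathcal W\|_{\rm op}<2\pi$. Let $\mathcal S$ be symmetric and map each summand into the other. Suppose $\mathcal U\subset\mathcal V_0$ is a $\mathcal W$-invariant subspace on which $\mathcal W$ has norm less than $\pi$. If $\xi\in\mathcal U$ and $e^{2\mathcal W}e^{\mathcal S-\mathcal W}\xi=\xi$, then $\mathcal W\xi=\mathcal S\xi=0$.

*Proof.* Put $\mathcal B=\mathcal S-\mathcal W$. After complexification, $L=c_k\mp i\mathcal W$ is positive definite and block diagonal, with blocks $L_0,L_1$. By the Schur complement formula, the $\mathcal V_0$ block of $(c_k\pm i\mathcal B)^{-1}=(L\pm i\mathcal S)^{-1}$ is
$$
\big(L_0+\mathcal S_{01}L_1^{-1}\mathcal S_{01}^*\big)^{-1}\le L_0^{-1}.
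$$
Inserting this in (9) gives
$$
\langle Z,g(\mathcal B)Z\rangle\ge\langle Z,g(\mathcal W)Z\rangle\qquad\text{for all }Z\in\mathcal V_0. \tag{11}
$$

Take $Z=(e^{\mathcal B}-1)\xi=(e^{-2\mathcal W}-1)\xi\in\mathcal U$. Since $g(z)(e^z-1)=z(e^z+1)$,
$$
g(\mathcal B)Z=\mathcal B\,(e^{-2\mathcal W}+1)\xi . \tag{12}
$$
The $\mathcal V_0$ component of the right side is $-\mathcal W(e^{-2\mathcal W}+1)\xi=\frac12g(2\mathcal W|_{\mathcal U})Z$. By (10), $g(\mathcal W)-\frac12g(2\mathcal W)\ge1$ on $\mathcal U$. So (11) forces $Z=0$.

It follows that $\mathcal W\xi=0$, because $2\mathcal W$ has norm less than $2\pi$ on $\mathcal U$. Then (12) gives $\mathcal S\xi=0$. ∎

**Part (i):** The matrix $e^{-2\Omega}R$ is normal, so $C$ is normal by (3).

**Part (ii):** Take $\mathcal V=\mathbb R^d\oplus\mathbb R^d$, with $\mathcal V_0=\mathcal U=\{(y,y)\}$ and $\mathcal V_1=\{(y,-y)\}$. Take $\mathcal W=\Omega\oplus\Omega$ and $\mathcal S=(S-aI)\oplus(aI-S)$. Then $e^{2\mathcal W}e^{\mathcal S-\mathcal W}=e^{-a}R\oplus e^aR^{-\top}$, which fixes $(v,v)$. The lemma gives $\Omega v=0$ and $Sv=av$.

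**Part (iii):** Let $\mathcal V_0$ and $\mathcal V_1$ be the skew-symmetric and the symmetric matrices. Take $\mathcal W=\mathrm{ad}\,\Omega$ and $\mathcal S=\mathrm{ad}\,S$. Then $e^{2\mathcal W}e^{\mathcal S-\mathcal W}$ is conjugation by $R$. For $d=2$, $\mathcal W$ vanishes on $\mathcal U=\mathbb RK$, and the lemma applies to $\xi=K$.

For $d=4$, $\mathcal V_0=\mathfrak{so}(4)$ is the sum of two three-dimensional ideals. One contains $K\oplus K$, the other contains $K\oplus(-K)$, and both of these matrices commute with $R$. Let $\pm ih_1,\pm ih_2$ be the eigenvalues of $\Omega$, with $0\le h_j<\pi$. The norms of $\mathcal W$ on the two ideals are $h_1+h_2$ and $|h_1-h_2|$, in some order. The lemma applies to an ideal on which the norm is $|h_1-h_2|$. ∎

### 5.4 Proof of Theorem 1

By (2), $F$ is the Riemannian exponential map at $I$. The Morse index theorem [7, §§14, 15, 18] states that the index of the geodesic is $\sum_{0<t<1}\dim\ker DF(t\log R)$. Its nullity is $\dim\ker DF(\log R)$.

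Let $C$ be normal with $\|\Omega\|_{\rm op}<\pi$. Put $\mathcal W=\mathrm{ad}\,\Omega$, $\mathcal B=\mathrm{ad}\,C^\top$ and $\varphi(z)=(e^z-1)/z$. A variation $\delta S+\delta\Omega$ lies in $\ker DF(C)$ if and only if
$$
2\varphi(-2\mathcal W)\,\delta\Omega+\varphi(\mathcal B)(\delta S-\delta\Omega)=0 .
$$
The operator $\varphi(\mathcal B)$ has inverse $\frac12(g(\mathcal B)-\mathcal B)$, so this reads
$$
\delta\Omega-\delta S=(g(\mathcal B)-\mathcal B)\,\varphi(-2\mathcal W)\,\delta\Omega. \tag{13}
$$
The symmetric part of (13) determines $\delta S$. The skew-symmetric part is an equation for $\delta\Omega$ alone.

Let $v_1,\dots,v_d$ be a complex eigenbasis of $C$, with eigenvalues $\mu_1,\dots,\mu_d$. The matrices $v_pv_q^\top-v_qv_p^\top$ with $p<q$ form a basis of the complex skew-symmetric matrices. For one such pair, put
$$
a=\mathrm{Re}(\mu_p-\mu_q),\qquad b=\mathrm{Im}(\mu_p+\mu_q).
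$$
On the two terms $v_pv_q^\top$ and $v_qv_p^\top$, the operator $\mathcal W$ acts as $ib$, and $\mathcal B$ acts as $\pm a-ib$. Also $\varphi(-2ib)=e^{-ib}\sin b/b$. The equation for $\delta\Omega$ is therefore diagonal in this basis, with coefficients
$$
\big(\mathrm{Re}\,g(a+ib)+ib\big)\,e^{-ib}\,\frac{\sin b}b-1=e^{-ib}\,\Delta(a,b).
$$

Now let $a,b$ refer to $\log R$. By Lemma 5.1, the pair contributes to the kernel at $t\log R$ exactly when $t|b|=\beta(ta)$. By monotonicity, this happens at one $t\in(0,1)$ if $|b|>\beta(a)$, at $t=1$ if $|b|=\beta(a)$, and otherwise at no $t\le1$.

Since $\beta>\pi$, only $b=\pm(\theta_i+\theta_j)$ with $i\ne j$ can contribute. This gives two basis elements for each pair of planes. ∎

### 5.5 Proof of Theorem 2

Complex $2\times2$ matrices are regarded as real $4\times4$ matrices. The transpose becomes the adjoint, and $\|C\|^2=2\,\mathrm{tr}(C^*C)$. Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices, with $\sigma_3=\mathrm{diag}(1,-1)$.

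Fix $a\ne0$ and put $\alpha=a+ib$. A matrix $C\in M_2(\mathbb C)$ is called a *mixing solution at $b$* if it is traceless, non-normal, and a slow solution of $F(C)=e^{\alpha\sigma_3/2}$. Complex conjugation and the exchange of the two coordinates show that the signs of $a$ and $b$ do not matter.

**Lemma 5.3.** Suppose there is a mixing solution at $b_0\in[0,2\pi]$. Then:

- it has $\|\Omega\|_{\rm op}>\pi/2$, and $b_0>\beta(a)$;
- at every $b\in(\beta(a),b_0]$ there is a mixing solution, unique up to conjugation by diagonal unitary matrices;
- the cost $\varepsilon(b)$ of this solution increases strictly with $b$, and tends to $a^2+\beta(a)^2$ as $b\downarrow\beta(a)$.

*Proof.* **Reduction to two variables:** Write $\Omega=\frac i2h\,n\cdot\sigma$, where $0\le h<2\pi$ and $n$ is a real unit vector, and put $x=n_3$. If $\sin h=0$ or $|x|=1$, then (3) makes $C$ diagonal. Conversely, a normal slow solution is diagonal. So a traceless slow solution is mixing exactly when $\sin h\ne0$ and $|x|<1$.

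Put $\mathsf c=\cosh\frac\alpha2$ and $\mathsf s=\sinh\frac\alpha2$. Then $e^{-2\Omega}e^{\alpha\sigma_3/2}=uI+z\cdot\sigma$, where
$$
u=\mathsf c\cos h-ix\,\mathsf s\sin h,\qquad z=\mathsf s\cos h\;e_3-i\,\mathsf c\sin h\;n+\mathsf s\sin h\;n\times e_3 .
$$
This matrix has a principal logarithm exactly when $u\notin(-\infty,-1]$. In that case write
$$
u=\cosh(w/2),\qquad|\mathrm{Im}\,w|<2\pi,\qquad\rho=\frac{w}{\sinh(w/2)} .
$$
The logarithm is $\frac12\rho\,z\cdot\sigma$, with eigenvalues $\pm w/2$.

By (3), $\Omega$ comes from a solution if and only if the anti-Hermitian part of this logarithm is $-\Omega$, that is, $\mathrm{Im}(\rho z)=-hn$. The vectors $e_3$, $n$ and $n\times e_3$ are independent, so the condition is
$$
r:=\rho\,\mathsf s\in\mathbb R,\qquad\sin h\;\mathrm{Re}(\rho\,\mathsf c)=h. \tag{14}
$$

The function (7) is $G=2h^2+\mathrm{Re}\,w^2$, and at a solution it equals $\|C\|^2$. Since $dw^2/du=4\rho$,
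$$
G_x=4\sin h\,\mathrm{Im}(\rho\mathsf s),\qquad G_h=4\big[h-\sin h\,\mathrm{Re}(\rho\mathsf c)+x\cos h\,\mathrm{Im}(\rho\mathsf s)\big].
$$
So (14) says that $(h,x)$ is a critical point of $G$. The pair $(h,x)$ determines $C$ up to conjugation by diagonal unitary matrices.

From $g(w)=\rho u$, from (14), and from the bound on the eigenvalues of $C$,
$$
\mathrm{Re}\,g(w)=h\cot h,\qquad|\mathrm{Im}\,w|\le h. \tag{15}
$$
Hence $h\cot h\ge g(i\,\mathrm{Im}\,w)\ge g(ih)$. By (10), this forces $h>\pi$.

**Non-degeneracy:** Put
$$
M=\frac{g(w)-2}{w^2}=\sum_{k\ge1}\frac4{w^2+c_k^2}.
$$
Then $\mathrm{Re}\,M>0$, because $\mathrm{Re}\,w^2>-4\pi^2$. The following identities are verified directly:
$$
\frac{d^2w^2}{du^2}=-4\rho^2M,\qquad u_{hh}=-u,\qquad w^2=\rho^2(u^2-1),\qquad u^2+u_h^2-1=\mathsf s^2(1-x^2).
$$
At a critical point with $\sin h\neq0$ and $|x|\le1$, the number $r$ is real and non-zero. The identities then give
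$$
G_{xx}=4r^2\sin^2h\;\mathrm{Re}\,M>0,\qquad G_{hh}=-4-4r^2(1-x^2)\,\mathrm{Re}\,M<0 .
$$
So the Hessian of $G$ in $(h,x)$ has negative determinant. By the implicit function theorem, the critical point continues uniquely to nearby values of $b$. Two such branches that agree at one value of $b$ agree on their common interval.

**Continuation:** There is no mixing solution at $b=0$. The target is then positive definite, and Proposition 2(ii) gives $\Omega=0$.

Continue the given solution downwards, as a mixing solution, on a maximal interval $(b_*,b_0]$. Then $b_*\ge0$. As $u$ is bounded, so is $w$. Choose a sequence $b\downarrow b_*$ along which $(h,x,w)$ converges.

If $\sin h\to0$, then $u\to\pm\mathsf c$ and $|\mathrm{Re}\,w|\to|a|\ne0$. So $g(w)$ stays bounded while $h\cot h$ does not, contradicting (15). Hence the limit has $\pi<h<2\pi$ and $|\mathrm{Im}\,w|<2\pi$. It is a non-degenerate critical point of $G$, so the whole branch converges to it. By maximality, $x=\pm1$ there.

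The limiting solution is then diagonal, so $C=\frac12(a\pm ih)\sigma_3$ and $b_*\equiv\pm h\pmod{4\pi}$. Since $0\le b_*\le2\pi$, this forces $x=1$ and $b_*=h$. Equation (15) becomes $\Delta(a,h)=0$, so $b_*=h=\beta(a)$.

Thus $b_0>\beta(a)$. Every branch ends at the same non-degenerate critical point, which proves uniqueness. The limiting cost is $a^2+\beta(a)^2$.

**Monotonicity:** By (14),
$$
\varepsilon'(b)=G_b=2\,\mathrm{Re}\big[i\rho\,(\mathsf s\cos h-ix\,\mathsf c\sin h)\big]=2hx .
$$
Since $x\to1$ at the lower end, it suffices to show that $x\ne0$ when $\pi<b<2\pi$.

Suppose $x=0$, and put $y=\mathrm{Im}(\rho\mathsf c)=r\,\mathrm{Im}\coth\frac\alpha2$. This is non-zero because $\sin b\neq0$. Now $g(w)=\rho\mathsf c\cos h$ and $w^2=r^2-(\rho\mathsf c)^2\sin^2h$, so
$$
\mathrm{Im}\,g(w)=y\cos h,\qquad\mathrm{Im}\,w^2=-2hy\sin h .
$$
With $p=\sum_k4c_k^2/|w^2+c_k^2|^2>0$, expansion (9) gives
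$$
\mathrm{Im}\,g(w)=p\,\mathrm{Im}\,w^2,\qquad\mathrm{Re}\,g(w)\ge2+p\,\mathrm{Re}\,w^2\ge2-ph^2 .
$$
The first relation gives $h\cot h=-2ph^2$. With (15), the second gives $-2ph^2\ge2-ph^2$, which is impossible. ∎

**Proof of the theorem:** Let $C$ be a minimizer. It is slow by Proposition 1. By Proposition 2(ii), the block $P$ in (5) splits off with weight $\log P$, so assume it is absent. If $m=1$, then $C$ commutes with $K$ and is therefore normal. If $m=2$ and $a_1=a_2$, then $C$ is normal by Proposition 2(i). In these cases $C=\log R$.

Now let $m=2$ and $a=a_1-a_2\ne0$, and suppose $C$ is not normal. By Proposition 2(iii), $C$ is complex linear for one of the complex structures $K\oplus(\pm K)$. In that structure, $R=\mathrm{diag}(e^{a_1+i\theta_1},e^{a_2\pm i\theta_2})$. Write
$$
C=\tfrac12(a_1+a_2+i\tau)I+C_0,\qquad\mathrm{tr}\,C_0=0,
$$
where the real part of the trace is fixed by $|\det R|$. Then $C_0$ is a mixing solution at some $b\in[-2\pi,2\pi]$, and
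$$
\frac{\tau+b}2\equiv\theta_1,\quad\frac{\tau-b}2\equiv\pm\theta_2\pmod{2\pi},\qquad\|C\|^2=(a_1+a_2)^2+\tau^2+\varepsilon(|b|). \tag{16}
$$

Lemma 5.3 gives $|b|>\beta(a)>\pi$. Together with the slowness of $C$, it also gives $|\tau|<\pi$. So the numbers $|\tau+b|/2$ and $|\tau-b|/2$ have sum $|b|\le2\pi$ and differ by $|\tau|$. By (16), the $j$-th of them is $\theta_j$ or $2\pi-\theta_j$. Put $b_+=\theta_1+\theta_2$ and $b_-=|\theta_1-\theta_2|$. Two cases remain:
$$
(|b|,|\tau|)=(b_+,b_-)\qquad\text{or}\qquad(|b|,|\tau|)=(2\pi-b_-,\,2\pi-b_+).
$$

In the second case, $|b|>b_+$ and $|\tau|>b_-$, because $b_++b_-<2\pi$. Extend $\varepsilon$ to $[0,\beta(a)]$ by the cost $a^2+b^2$ of the constant solution, so that it is increasing on $[0,|b|]$. Use the structure $K\oplus(-K)$, the trace parameter $\theta_1-\theta_2$, and the solution at $b_+$. This reaches $R$ at cost
$$
(a_1+a_2)^2+b_-^2+\varepsilon(b_+)<\|C\|^2 .
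$$
So the second case cannot occur for a minimizer.

Hence a non-normal minimizer requires $b_+>\beta(a)$, which proves (i).

If $b_+>\beta(a)$, then $\log R$ is not a minimizer by Theorem 1. So every minimizer is non-normal and falls in the first case. There (16) forces the structure $K\oplus(-K)$, with $\tau=\theta_1-\theta_2$ and $b=b_+$. Part (ii) now follows from (16) and the uniqueness in Lemma 5.3. ∎

### 5.6 Proofs of Theorems 3 and 4

The following lemma is a bound for the distance along a Hopf fibre of a Berger sphere; cf. [11].

**Lemma 5.4.** Let $0\le\gamma<1$. Let $v_t$ be an absolutely continuous path of unit vectors in $\mathbb C^d$ with $v_1=e^{i\theta}v_0$ and $|\theta|\le\pi$. Then
$$
\int_0^1\big(\gamma|\dot v|^2+(1-\gamma)|v^*\dot v|^2\big)dt\;\ge\;\psi_\gamma(\theta):=\theta^2-\frac{(|\theta|-\gamma\pi)_+^2}{1-\gamma}.
$$

*Proof.* The case $\gamma=0$ is trivial. Assume $\gamma>0$ and, by conjugation, $\theta\ge0$. Write $v^*\dot v=ip$.

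For $0\le\eta\le\pi-\theta$, the path $e^{it\eta}v_t$ joins two points at spherical distance $\theta+\eta$. So $\int(|\dot v|^2+2\eta p+\eta^2)\,dt\ge(\theta+\eta)^2$. The left side of the lemma is therefore at least
$$
\gamma(\theta^2+2\theta\eta)+\int_0^1\big((1-\gamma)p^2-2\gamma\eta p\big)dt\;\ge\;\theta^2-\frac{\big((1-\gamma)\theta-\gamma\eta\big)^2}{1-\gamma}.
$$
Take $\eta=\min\{(1-\gamma)\theta/\gamma,\ \pi-\theta\}$. ∎

Let $A$ be any weight function and let $R=\phi_1$. Consider an orthogonal decomposition $\bigoplus_jE_j$ of one of two kinds:

- For Theorem 3, the $E_j\subset\mathbb R^d$ are the eigenspaces of $R^\top R$.
- For Theorem 4, the $E_j\subset\mathbb C^d$ are the lines of a Schur basis of $R$.

In both cases $R$ is block upper triangular. Its diagonal blocks are $e^{\ell_j}O_j$, with $\ell_j$ real and $O_j$ orthogonal or a complex number of modulus one. Let $\iota_j$ be the inclusion of $E_j$. In this subsection $\|X\|^2=\mathrm{tr}(X^*X)$.

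The claim is that, for all $\gamma_j\in[0,1)$ with $\gamma_i+\gamma_j\le1$ whenever $i\ne j$,
$$
\int_0^1\|A_t\|^2dt\;\ge\;\sum_j\;\sum_{e^{i\theta}\in\,\mathrm{spec}\,O_j}\big(\ell_j^2+\psi_{\gamma_j}(\theta)\big). \tag{17}
$$

**Moving frame:** This step is a block form of Perron's triangularization [9]. Define a unitary $Q_t$ by
$$
\dot Q=Q\omega,\qquad Q_0=I,\qquad\omega=L-L^*,
$$
where $L$ is the strictly block lower triangular part of $\tilde A=Q^*AQ$. In the first case $Q$ is real.

The matrix $U=Q^*\phi$ solves $\dot U=(\tilde A-\omega)U$. So it is block upper triangular, with $\dot U_{jj}=\tilde A_{jj}U_{jj}$. Moreover,
$$
\|A\|^2\ge\sum_j\|\tilde A_{jj}\|^2+\|L\|^2\ge\sum_j\big(\|\tilde A_{jj}\|^2+\gamma_j\|\omega\iota_j\|^2\big). \tag{18}
$$

**Diagonal blocks:** The matrix $Q_1=RU_1^{-1}$ is unitary and block triangular, hence block diagonal. Thus $U_{jj}$ runs from $I$ to $e^{\ell_j}(Q_1)_{jj}^*O_j$. There is a skew-Hermitian $X_j$ with
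$$
e^{X_j}=(Q_1)_{jj}^*O_j,\qquad\int_0^1\|\tilde A_{jj}\|^2dt\ge\ell_j^2\dim E_j+\|X_j\|^2. \tag{19}
$$
In the first case this is (4). In the second, take $X_j=i\,\mathrm{Im}\int\tilde A_{jj}\,dt$.

**Closing the frames:** The matrix $V_t=Q_t\iota_je^{tX_j}$ has orthonormal columns and satisfies $V_1=V_0O_j$. Also $V^*\dot V=X_j$ and $\|\dot V\|^2=\|\omega\iota_j\|^2+\|X_j\|^2$. Hence
$$
\gamma_j\|\omega\iota_j\|^2+\|X_j\|^2=\gamma_j\|\dot V\|^2+(1-\gamma_j)\|V^*\dot V\|^2 .
$$
In an orthonormal eigenbasis of $O_j$, drop the off-diagonal entries of $V^*\dot V$ and apply Lemma 5.4 to each column of $V$. Together with (18) and (19), this proves (17).

**Theorem 4:** Take every $\gamma_j=\frac12$ in (17). Equality is attained in Example 2.

**Theorem 3:** Assume (a). Let $\gamma_j\pi$ be the largest angle of $O_j$. These weights are admissible, and (17) becomes $\int\|A_t\|^2dt\ge\|\log R\|^2$. Each $R_s$ also satisfies (a), so (b) follows.

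If the inequalities in (a) are strict, they persist for $e^{t\log R}$ with some $t>1$. A proper initial segment of a shortest geodesic is the unique shortest geodesic between its ends, which gives uniqueness.

Conversely, suppose $\theta_i+\theta_j>\pi$ and $a_i\ne a_j$. For large $s$, Lemma 5.1 gives $\beta\big((1+2s)(a_i-a_j)\big)<\theta_i+\theta_j$. Then $\log R_s$ is a saddle point by Theorem 1. ∎

### 5.7 Proof of Corollary 1

For $\Sigma=I$, the characteristic equation is
$$
F(C)+\lambda F(C)^{-\top}C=R. \tag{20}
$$
The real polynomials in $R$ form a commutative algebra that is closed under transposition and contains $\log R$. On it $F(C)=e^C$, and the implicit function theorem inside this algebra gives the branch $C(\lambda)$.

The function $\mathcal E$ is continuous and proper on $GL^+(d)$, so $\mathsf J$ has a global minimizer. Let $C_\lambda$ represent any such minimizer. Comparison with a minimizer of (1) gives
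$$
\lambda\|C_\lambda\|^2+\|F(C_\lambda)-R\|^2\le\lambda\,\mathcal E(R).
$$
So the $C_\lambda$ are bounded, and each of their limit points as $\lambda\downarrow0$ is a minimizer of (1).

In case (i), it follows that $C_\lambda\to\log R$. By Theorem 1, $DF(\log R)$ is invertible. So (20) has only one solution near $\log R$, and $C_\lambda=C(\lambda)$ for small $\lambda$.

In case (ii), no minimizer of (1) is normal, so $C_\lambda$ is not normal for small $\lambda$. The strict inequality in the hypothesis persists for the normal matrix $e^{C(\lambda)}$. By Theorem 1, there are variations that keep $\phi_1=e^{C(\lambda)}$ fixed and lower the regularization cost to second order. Hence $C(\lambda)$ is a saddle point of $\mathsf J$. ∎
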